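\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lb}{\bar L}
\newcommand{\sgb}{\bar\sigma}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\DeclareMathOperator{\sech}{sech}

\title{Coordinate-wise Adaptivity Is Necessary\\ for Faster Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive methods are widely used in federated learning, but it has been unclear whether a good enough method with scalar learning rates could match them on non-convex problems. We settle this by determining the complexity of the whole class of rotation-invariant first-order methods. Let $L$ and $\Lb$ be the largest and the average coordinate-wise curvature, let $\sigma$ and $\sgb$ be the Euclidean and the average coordinate-wise noise level, and let $\Delta$ be the initial gap. To bring the normalized $\ell_1$ norm of the gradient below a small $\eps$, the best rotation-invariant methods need $\Theta(L^{3/4}\Lb^{1/4}\Delta\eps^{-2})$ communication rounds, however many local steps they take. They need $\Theta(L\Delta\sigma\eps^{-3})$ samples under mean-squared smoothness and $\Theta(\sqrt{L\Lb}\,\Delta\sigma^2\eps^{-4})$ samples without it. An Adam-type method that does not know the individual curvatures needs only $O(\Lb\Delta\eps^{-2})$ rounds, and $O(\Lb\Delta\sgb\eps^{-3})$ or $O(\Lb\Delta\sgb^2\eps^{-4})$ samples respectively. Adaptivity therefore saves an unbounded factor in both resources, and we identify each factor up to a constant.
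\end{abstract}

\section{Introduction}
In federated learning (FL), several clients train one model without pooling their data \cite{fedavg}. The cost of training is measured by the number of communication rounds and the number of samples. We study the cross-silo problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where $f_i$ is the smooth non-convex loss of client $i$, who can draw stochastic gradients of it. The losses of different clients may be unrelated.

Coordinate-wise learning rates, as in AdaGrad and Adam \cite{adagrad,adam}, often speed up such training. Wu, Huang, Hu and Huang \cite{fafed} asked whether adaptivity can make FL faster in theory as well. Their algorithm FAFED uses $\tilde O(\eps^{-3})$ samples and $\tilde O(\eps^{-2})$ rounds. The non-adaptive method STEM \cite{stem} has the same rates, so this result does not show a gain from adaptivity.

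A gain is expected when curvature and noise are spread unevenly over the coordinates. Guarantees for coordinate-wise methods then depend on the average curvature, while those for SGD depend on the largest one \cite{signsgd,liu,xie}. The gap is real for SGD with a constant step size \cite{jiang}. However, the alternatives to Adam include momentum, clipping, variance reduction, control variates, local steps and quasi-Newton updates. All of these are rotation-invariant. The question is how much of the gain \emph{any} rotation-invariant method can recover. We answer it up to constant factors; see Table~\ref{tab}.

\paragraph{Contributions}
\begin{itemize}
\item We prove round and sample lower bounds for rotation-invariant first-order methods (Theorem~\ref{th:lower}). They allow any number of local steps, randomization, and step sizes chosen with full knowledge of the problem.
\item We show that all three bounds are tight (Theorem~\ref{th:upper} and Remark~\ref{rem:tight}). With $\kappa=L/\Lb$, a rotation-invariant method can save a factor $\kappa^{1/4}$ of the rounds of minibatch SGD, and no more. Under mean-squared smoothness and for small $\eps$, it cannot save any samples over SPIDER beyond a constant factor.
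\item We compare these rates with an adaptive method (Theorem~\ref{th:adaptive}). It saves a further factor $\kappa^{3/4}$ in rounds and, in the same run, a factor $\kappa\sigma/\sgb$ in samples.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
\textbf{Algorithm}&\textbf{Communication}&\textbf{Sample}&\textbf{Sample (Ass.~\ref{a:mss})}\\
\hline
Minibatch SGD, SPIDER \cite{spider}&$O(L\Delta/\eps^2)$&$O(L\Delta\sigma^2/\eps^4)$&$O(L\Delta\sigma/\eps^3)$\\
Best rotation-invariant&$\Theta(L^{3/4}\Lb^{1/4}\Delta/\eps^2)$&$\Theta(\sqrt{L\Lb}\Delta\sigma^2/\eps^4)$&$\Theta(L\Delta\sigma/\eps^3)$\\
Adaptive (Algorithm~\ref{alg:ada})&$O(\Lb\Delta/\eps^2)$&$O(\Lb\Delta\sgb^2/\eps^4)$&$O(\Lb\Delta\sgb/\eps^3)$\\
\hline
\end{tabular}
\caption{Cost of finding an $\eps$-stationary point for small $\eps$, in the worst case over the dimension. The middle row is the main result.}
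\label{tab}
\end{table}

\section{Related Works}
\subsection{Federated Learning}
FedAvg \cite{fedavg}, SCAFFOLD \cite{scaffold}, STEM \cite{stem} and CE-LSGD \cite{patel} combine gradients with scalar weights, so our lower bounds apply to them. FedAdam \cite{fedadam} and FAFED \cite{fafed} use coordinate-wise weights and are analyzed in the Euclidean norm.

Euclidean lower bounds are due to Carmon et al.\ \cite{carmon} for exact gradients, Arjevani et al.\ \cite{arjevani} for stochastic gradients, and Patel et al.\ \cite{patel} for FL. Their instances are designed to be hard for coordinate-wise methods too, so they give no separation. We use the non-convex chain of \cite{carmon}, the Bernoulli masking of \cite{arjevani}, and the split of a quadratic chain between two clients from \cite{as}. Inserting quadratic chains into a non-convex one appears in \cite{li}.

\subsection{Adaptive Methods}
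Bernstein et al.\ \cite{signsgd} analyzed sign descent under coordinate-wise curvature and noise, with the $\ell_1$ norm of the gradient as the target. Similar guarantees hold for AdaGrad and Adam \cite{liu,xie,jiang}, and Xie et al.\ \cite{xie} observed that a random rotation of the loss slows Adam down. The closest lower bound is that of Jiang, Maladkar and Mokhtari \cite{jiang}, who separate AdaGrad from SGD with a constant step size. Theorem~\ref{th:upper} shows that SGD is not the best rotation-invariant method, so a bound for SGD does not determine the value of adaptivity.

Limits of Euclidean methods on convex Lipschitz problems are given in \cite{levy}, and limits of rotation-invariant learners in \cite{ng,warmuth}. We know of no earlier tight bound for this class in smooth non-convex optimization with coordinate-wise curvature.

\section{Preliminaries}
\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=x^\top Hx$. For $g\in\R^d$ put
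\[
\av{g}=\|g\|_1/\sqrt d\le\|g\|.
\]
A function $F$ is \emph{$H$-smooth} if $\|\nabla F(x)-\nabla F(y)\|_{H^{-1}}\le\|x-y\|_H$ for all $x,y$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

In one \emph{call}, client $i$ draws a fresh sample $\xi$ and receives $g_i(x;\xi)$ at one or two points $x$. The sample complexity is the total number of calls. In one \emph{round}, each client makes any number of consecutive calls, and then all information is shared.

\begin{assumption}\label{a:gap}
$f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Every $f_i$ is $H$-smooth for one diagonal matrix $H\succ0$ whose entries are at most $L$ and have mean at most $\Lb\le L$. We write $\kappa=L/\Lb$.
\end{assumption}

Our algorithms do not know $H$. By Cauchy--Schwarz, $\av g\le\sqrt{\Lb}\,\|g\|_{H^{-1}}$. Hence each $f_i$, and also $f$, satisfies
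\begin{equation}\label{eq:lip}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \av{\nabla f(x)-\nabla f(y)}\le\sqrt{L\Lb}\,\|x-y\|.
\end{equation}

\begin{assumption}\label{a:noise}
$\E g_i(x;\xi)=\nabla f_i(x)$. Let $s_j(x)^2$ be the variance of the $j$th coordinate of $g_i(x;\xi)$, averaged over $i$. Then $\|s(x)\|\le\sigma$ and $\av{s(x)}\le\sgb$ for all $x$, where $0<\sgb\le\sigma$.
\end{assumption}

\begin{assumption}\label{a:mss}
$\E\|g_i(x;\xi)-g_i(y;\xi)\|_{H^{-1}}^2\le\|x-y\|_H^2$ for all $i,x,y$.
\end{assumption}

For $\Lb=L$ and $\sgb=\sigma$, these are the usual conditions of smoothness, bounded variance and mean-squared smoothness. As in \cite{arjevani}, $g_i$ may be any unbiased estimator.

\begin{definition}
An algorithm finds an $\eps$-stationary point if its output satisfies $\E\av{\nabla f(\hat x)}\le\eps$.
\end{definition}

This is the criterion of \cite{signsgd,xie,jiang}, normalized so that every Euclidean guarantee implies it. The Euclidean criterion cannot reveal a gain. Appending unused coordinates to a hard instance makes $\Lb$ and $\sgb$ arbitrarily small and leaves its Euclidean complexity unchanged.

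\begin{definition}\label{def:free}
An algorithm is \emph{basis-free} if every query point and the output is a linear combination of the oracle answers available when it is formed and of standard Gaussian vectors drawn by the algorithm. The coefficients may be random and may depend on the past and on the entire problem.

A \emph{span method} is a basis-free algorithm that draws no Gaussian vectors. Any other basis-free algorithm must have a number $\rho\ge1$, independent of $d$, that bounds its number of calls and draws, the norms of its queries and output, and $1/\|x-x'\|$ for the two points of a call.
\end{definition}

Span methods include momentum, normalized and clipped SGD, AdaGrad-Norm, full-matrix AdaGrad and L-BFGS. Subject to the bound $\rho$, which can be arbitrarily large, the definition covers every rotation-invariant query rule. Such a rule draws the next point from a distribution that rotates along with the vectors seen so far. This distribution is unchanged by the orthogonal maps fixing their span. The component of the point orthogonal to that span thus has a uniform direction, which one Gaussian vector supplies. For a deterministic rule this component is zero.

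\section{The Speedup from Adaptivity}
We first give the limits of basis-free methods and a method that attains them. We then describe an adaptive method that passes these limits.

\subsection{Limits of Basis-Free Federated Learning}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ such that the following holds whenever $\Lb\Delta\ge C\sqrt\kappa\,\eps^2$. Suppose that a basis-free algorithm finds an $\eps$-stationary point of every problem satisfying Assumptions \ref{a:gap}--\ref{a:mss}, in every dimension, with at most $R$ rounds and $K$ calls.
\begin{enumerate}
\item[(a)] If $N\ge2$, then $R\ge c\,L^{3/4}\Lb^{1/4}\Delta/\eps^2$, whatever $K$ is.
\item[(b)] If $L\Delta\ge C\kappa\sigma\eps$, then $K\ge c\min\{L\Delta\sigma/\eps^3,\ \sqrt{L\Lb}\,\Delta\sigma^2/\eps^4\}$.
\item[(c)] If the algorithm also succeeds without Assumption~\ref{a:mss}, then $K\ge c\sqrt{L\Lb}\,\Delta\sigma^2/\eps^4$.
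\end{enumerate}
For span methods, (a) holds with exact gradients, and the hard problems have dimension polynomial in $\kappa$, $\Lb\Delta/\eps^2$ and $\sigma/\sgb$.
\end{theorem}

The proof needs a problem that is hard for one class of methods and easy for another. We place a hard function on a subspace that is tilted between a few coordinates of high curvature and many of low curvature. We then extend it to an $H$-smooth function whose gradient on the subspace stays in the subspace. A span method never leaves this subspace, while a coordinate-wise step can leave it at once.

The extension has a small gap only if the hard function has a small gradient everywhere, so we build a two-level chain with this property. For (a), each link of the chain is subdivided into about $\kappa^{1/4}$ segments held alternately by two groups of clients. For (b) and (c), we hide the next link using noise that lies entirely on the few coordinates of high curvature.

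Algorithm~\ref{alg:free} attains (a) and (c) in one run. It follows the online-to-non-convex conversion of Cutkosky, Mehta and Orabona \cite{cmo}, with an extragradient learner \cite{nemirovski}; a related look-ahead is used in \cite{patitucci}. The routine $\mathrm{Est}(x,u)$ takes one round. Each client makes $b$ calls at points $x+su$, with independent uniform $s\in[0,1]$, and all answers are averaged. The map $\Pi$ projects onto the ball of radius $r$, so it only rescales its argument.

\begin{algorithm}[t]
\caption{An optimal basis-free method}\label{alg:free}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of epochs $J$, epoch length $q$, radius $r$, batch size $b$. Set $x=0$.
\FOR{$j=1,\dots,J$}
\STATE $y_j=x$ and $w_0=0$
\FOR{$t=1,\dots,q$}
\STATE $h_t=\mathrm{Est}(x,w_{t-1})$ and $u_t=\Pi(w_{t-1}-h_t/L)$
\STATE $g_t=\mathrm{Est}(x,u_t)$ and $w_t=\Pi(w_{t-1}-g_t/L)$
\STATE $x\leftarrow x+u_t$
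\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $y_j$ for a uniformly random $j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{a:gap}--\ref{a:noise} hold and $\eps^2\le\Lb\Delta$. Set
\[
q=\lfloor\kappa^{1/4}\rfloor,\quad r=\frac{q\eps}{8L},\quad J=\Big\lceil\frac{32L\Delta}{q^2\eps^2}\Big\rceil,\quad b=\Big\lceil\frac{100(\sigma^2+L^2r^2)}{Nq\eps^2}\Big\rceil .
\]
Then Algorithm~\ref{alg:free} is a span method that finds an $\eps$-stationary point with $R=O(L^{3/4}\Lb^{1/4}\Delta/\eps^2)$ rounds and $O(\sqrt{L\Lb}\,\Delta\sigma^2/\eps^4+L\Delta/\eps^2+NR)$ calls.
\end{theorem}

\subsection{An Adaptive Federated Learning Method}
Like FAFED, Algorithm~\ref{alg:ada} combines a variance-reduced estimator with a shared second-moment vector. It uses the estimator of SPIDER \cite{spider}. Operations on vectors are coordinate-wise, with $0/0=0$. For $\beta=0$ it is sign descent.

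\begin{algorithm}[t]
\caption{An adaptive method}\label{alg:ada}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\eta$, $\beta\in[0,1)$, period $q$, batch sizes $B,b$. Set $x_0=0$ and $v_{-1}=0$.
\FOR{$t=0,\dots,T-1$}
\IF{$q$ divides $t$}
\STATE $m_t=$ the average of $g_i(x_t;\xi)$ over $B$ calls per client
\ELSE
\STATE $m_t=m_{t-1}+{}$the average of $g_i(x_t;\xi)-g_i(x_{t-1};\xi)$ over $b$ calls per client
\ENDIF
\STATE $v_t=\beta v_{t-1}+m_t^2$ and $x_{t+1}=x_t-\frac{\eta}{\sqrt d}\,m_t/\sqrt{v_t}$
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniformly random $t<T$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis and Comparison}
The next theorem combines known arguments for sign methods and variance reduction \cite{signsgd,spider,ssvr}. We prove it so that both sides of the comparison hold in the same model.

\begin{theorem}\label{th:adaptive}
Let Assumptions \ref{a:gap}--\ref{a:noise} hold, let $\eps^2\le\Lb\Delta$, and fix $\beta$. Set $\eps'=(1-\sqrt\beta)\eps/6$ and
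\[
\eta=\eps'/\Lb,\quad T=\lceil\Lb\Delta/\eps'^2\rceil,\quad B=\lceil\sgb^2/(N\eps'^2)\rceil,\quad b=\lceil q/N\rceil .
\]
In both cases below, Algorithm~\ref{alg:ada} finds an $\eps$-stationary point in $T=O(\Lb\Delta/\eps^2)$ rounds.
\begin{enumerate}
\item[(a)] With $q=1$, it makes $O(\Lb\Delta\sgb^2/\eps^4+NT)$ calls.
\item[(b)] Under Assumption~\ref{a:mss} and with $q=\lceil\sgb/\eps'\rceil$, it makes $O(\Lb\Delta\sgb/\eps^3+\sgb^2/\eps^2+NT)$ calls.
\end{enumerate}
The implied constants depend only on $\beta$.
\end{theorem}

\begin{remark}[Tightness]\label{rem:tight}
Replace the step of Algorithm~\ref{alg:ada} by $-\eta m_t/\|m_t\|$. This gives SPIDER, a span method. The same proof in the Euclidean norm gives Theorem~\ref{th:adaptive}(b) with $L,\sigma$ in place of $\Lb,\sgb$. With Theorem~\ref{th:upper}, this shows that every part of Theorem~\ref{th:lower} is tight for small $\eps$.
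\end{remark}

\begin{remark}[Complexity]
Under Assumptions \ref{a:gap}--\ref{a:mss}, for $N\ge2$ and small $\eps$, every basis-free method needs $\Omega(\kappa^{3/4})$ times the rounds and $\Omega(\kappa\sigma/\sgb)$ times the samples of Algorithm~\ref{alg:ada} in the worst case. Without Assumption~\ref{a:mss}, the factor in samples is $\Omega(\sqrt\kappa\,\sigma^2/\sgb^2)$.
\end{remark}

\begin{remark}[Data Heterogeneity]
The upper bounds need no bound on heterogeneity, and the sample lower bounds use identical clients. The round lower bound uses two types of clients whose gradients differ by a linear map. Their only purpose is to make consecutive local steps useless.
\end{remark}

\section{Conclusion}
Coordinate-wise adaptivity makes non-convex FL faster than rotation-invariant first-order methods can be, in both rounds and samples, and we determined by how much. The results are worst-case statements in high dimension. Three refinements remain open. The first is to prove the sample bounds for estimators that are gradients of sample losses, which ours are not. The second is to obtain polynomial dimension for methods that draw Gaussian vectors. The third is to find the rounds needed when only one call per client is allowed in each round.

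\appendix
\section{Basic Lemmas}
Notation in the lower bound is independent of that in the algorithms.

Fix integers $n\ge k\ge1$. Our first function has $n$ blocks of variables. Block $j$ consists of $z_j\in\R$ and $p^j,q^j\in\R^{2k}$. We call the pair $(p^j_t,q^j_t)$ a \emph{link} and put $D^j_t=\partial/\partial p^j_t+\partial/\partial q^j_t$. The links with $t\le k$ are the \emph{main links}. We number them by $\tau=(j-1)k+t\in\{1,\dots,nk\}$ and write them as $(p_\tau,q_\tau)$.

Let $\I_\tau$ be the set of coordinates of the first $\tau$ main links, together with all coordinates of the blocks with $jk\le\tau$. Thus $\I_0=\emptyset$, and $z_n\notin\I_\tau$ for $\tau<nk$.

\begin{lemma}[A long chain with a small gradient]\label{lem:chain}
There is a $C^\infty$ function $\Psi(z,p,q)$ with these properties.
\begin{enumerate}
\item[(i)] $|\Psi|\le Cnk$, $\|\nabla^2\Psi\|\le C$, $\|\nabla\Psi\|_\infty\le C$, $\|\nabla\Psi\|^2\le Cn$ and $\|\nabla_p\Psi\|_\infty\le1/4$.
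\item[(ii)] Let $0\le\tau<nk$. If a point is supported on $\I_\tau\cup\{p_{\tau+1}\}$, so is the gradient there.
\item[(iii)] If $z_n=0$ and $\|p^j-q^j\|\le\sqrt k$ for all $j$, then one of the numbers $\partial_{z_j}\Psi$, $D^j_t\Psi$ is at most $-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nondecreasing $C^\infty$ function $\psi$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $e(a)=\psi(|a|)$ and
\[
\ell(a,r)=-r+(1-e(a))\tanh r-\operatorname{sign}(a)e(a).
\]
The first and second derivatives of $\ell$ are bounded, and
\[
\partial_r\ell=-1+(1-e(a))\sech^2r\in[-1,0],\qquad \partial_a\ell=-e'(a)\tanh r-|e'(a)|\le0 .
\]
For $p,q\in\R^s$ and $q_0=1$, define
\[
\Gamma_s(p,q)=\sum_{t=1}^s\ell(q_{t-1},r_t),\qquad r_t=p_t-q_t+\tanh q_t .
\]
Its partial derivatives are bounded. Its Hessian is banded with bounded entries, so it has norm at most $C$. Also $|\Gamma_s|\le\|p-q\|_1+3s$. Put $D_t=\partial_{p_t}+\partial_{q_t}$. Since $\partial_{q_t}r_t=-\tanh^2q_t$ and $D_tr_t=\sech^2q_t$, we have
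\begin{align}
&\partial_{q_t}\Gamma_s=0\ \text{ if }q_t=0,\qquad \partial_{p_t}\Gamma_s=-e(q_{t-1})\ \text{ if }p_t=q_t=0,\label{eq:zero}\\
&D_t\Gamma_s\le-\sech^2 1\le-0.4\ \text{ if }|q_{t-1}|\ge1>|q_t|.\label{eq:drive}
\end{align}

We now use one such chain on the variables $z$, and lock each of its links by an inner chain. Put $y=z/k$ and $y_0=1$. Let $y_{\ge j}=(y_j,\dots,y_n)$, and define
\begin{align*}
a_j(y)&=e(y_{j-1})\big(1-\psi(16\|y_{\ge j}\|^2)\big),\\
\Lambda_j&=\eta k\tanh\big(\Gamma_{2k}(p^j,q^j)/k\big)+\eta'\tanh(y_j/\eta')\sum_{t=k+1}^{2k}\big(1-e(q^j_t)\big),\\
\Psi&=k\,\Gamma_n(y,y)+\sum_{j=1}^na_j(y)\Lambda_j .
\end{align*}
The gradients and Hessians of the $a_j$ have norm at most $C$. The support of $a_j$ lies in $\{|y_{j-1}|\ge1/2,\ \|y_{\ge j}\|\le1/4\}$, and these closed sets are pairwise disjoint. Choose absolute constants $0<\eta'\le\eta\le1/4$ with
\[
2\eta\sup\|\nabla a_j\|\le0.1,\qquad \eta'\sup|\psi'|\le0.2\,\eta\sech^28 .
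\]
Then $|\Lambda_j|\le2\eta k$, and
\begin{equation}\label{eq:dz}
\partial_{z_j}\Psi=(D_j\Gamma_n)(y,y)+\frac{a_j}{k}\sech^2(y_j/\eta')\sum_{t>k}\big(1-e(q^j_t)\big)+\frac1k\sum_i\Lambda_i\,\partial_{y_j}a_i .
\end{equation}
The last term has absolute value at most $0.1$.

(i) Near any point, at most one product $a_j\Lambda_j$ is nonzero. This gives the bounds on $|\Psi|$, $\|\nabla\Psi\|_\infty$ and $\|\nabla_p\Psi\|_\infty$. At most $n+4k\le5n$ partial derivatives are nonzero, so $\|\nabla\Psi\|^2\le Cn$.

For the Hessian, differentiate in $(z,p,q)$. Since $\|\nabla\Gamma_{2k}\|^2\le Ck$, the value, gradient and Hessian of $\Lambda_j$ are bounded by $Ck$, $C\sqrt k$ and $C$. Those of $a_j$ are bounded by $1$, $C/k$ and $C/k^2$. The term $k\Gamma_n(y,y)$ has Hessian of norm at most $C/k$. The product rule gives $\|\nabla^2\Psi\|\le C$.

(ii) Let main link $\tau+1$ be link $t$ of block $j$. At the given point, $y_{\ge j}=0$, and $q^i_s=0$ for $i\ge j$ and $s>k$. For $i\ge j$, the three terms of \eqref{eq:dz} for $\partial_{z_i}\Psi$ are therefore $-e(y_{i-1})$, $e(y_{i-1})$ and $0$, so they sum to zero. For $i>j$ we have $a_i=0$, so the derivatives in $p^i,q^i$ vanish. By \eqref{eq:zero}, the derivatives in $q^j_s$ for $s\ge t$ and in $p^j_s$ for $s>t$ also vanish.

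(iii) Let $j$ be the first index with $|y_j|<1$. By \eqref{eq:drive}, the first and last terms of \eqref{eq:dz} sum to at most $-0.3$. So either $\partial_{z_j}\Psi\le-0.1$, or the middle term exceeds $0.2$. In the second case $a_j>0.2$ and some $|q^j_t|<1$. Take the first such $t$ in $\{1,\dots,2k\}$. Since $|\Gamma_{2k}(p^j,q^j)|\le\sqrt2k+6k\le8k$, inequality \eqref{eq:drive} gives
\[
D^j_t\Psi\le a_j\big(-0.4\,\eta\sech^28+\eta'\sup|\psi'|\big)\le-0.04\,\eta\sech^28 .\qedhere
\]
\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
Let $B_1,B_2:\R^D\to\R^D$ be linear maps of norm at most $2$, and let $d_0\ge1$. There are $d\ge d_0$, polynomial in $k,D,d_0$, a diagonal matrix $H$ with entries in $\{k,1,1/k\}$ and mean entry at most $3/k$, and a linear isometry $\iota:\R^D\to\R^d$, such that:
\begin{enumerate}
\item[(i)] $\av{\iota g}\ge\big(\|B_1g\|+\|B_2g\|/\sqrt k\big)/12$;
\item[(ii)] $\|\iota g\|_{H^{-1}}^2\le\|g\|^2/k+\|B_2g\|^2+k\|B_1g\|^2$;
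\item[(iii)] $\iota$ has a linear left inverse $\iota^-$ with $\|\iota^-x\|^2\le(2/k)\|x\|_H^2$;
\item[(iv)] if $B_1g=B_2g=0$, then $\iota g$ is supported on the first $D$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a four-wise independent family of $O(D^2)$ vectors in $\{\pm1\}^D$ \cite{abi}. Repeat it to get $d'\ge\max\{kD,d_0\}$ rows, and divide by $\sqrt{d'}$. The resulting matrix $W_2$ is an isometry. For a unit vector $g$, the inner product $X$ of $g$ with a random member of the family has $\E X^2=1$ and $\E X^4\le3$. H\"older's inequality gives $\E|X|\ge1/\sqrt3$, so $\|W_2g\|_1\ge\sqrt{d'/3}\,\|g\|$. Define $W_1$ in the same way with $kd'$ rows. Put
\[
P=\big(I-\tfrac1{16}(B_1^\top B_1+B_2^\top B_2)\big)^{1/2}\succeq I/\sqrt2,\qquad \iota g=\big(Pg,\ \tfrac14W_2B_2g,\ \tfrac14W_1B_1g\big).
\]
Then $\iota$ is an isometry and $kd'\le d\le3kd'$. Let $H$ equal $k$, $1$ and $1/k$ on the three groups of coordinates. Its trace is $kD+2d'\le3d/k$. Claims (i), (ii) and (iv) follow from the formula for $\iota$. For (iii), apply $P^{-1}$ to the first group.
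\end{proof}

The next lemma uses the convex-envelope extension of Azagra, Le Gruyer and Mudarra \cite{alm}. We give the proof because we also need a lower bound on the extension.

\begin{lemma}[Extension]\label{lem:ext}
Take $\iota,H$ from Lemma~\ref{lem:embed}. Let $G:\R^D\to\R$ have an $M$-Lipschitz gradient, and let $G-k\|\nabla G\|^2/(16M)\ge-A$ everywhere. Then there is an $8MH$-smooth function $F\ge-A$ on $\R^d$ with
\[
F(\iota v)=G(v),\qquad\nabla F(\iota v)=\iota\nabla G(v)\qquad\text{for all }v\in\R^D.
\]
\end{lemma}

\begin{proof}
For $a=\iota v$, put $g_a=\iota\nabla G(v)$ and $\ell_a(x)=G(v)+\langle g_a,x-a\rangle$. Let $\mu=\sqrt2M$. By $H^{-1}\preceq kI$ and Lemma~\ref{lem:embed}(iii), any $a,b$ in the range of $\iota$ satisfy $\|g_a-g_b\|_{H^{-1}}\le\mu\|a-b\|_H$. Integrating along the segment gives $\ell_a(b)-\ell_b(b)\le\frac\mu2\|a-b\|_H^2$. Hence, for all $x\in\R^d$,
\begin{equation}\label{eq:whitney}
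\ell_a(x)-\ell_b(x)\le\tfrac\mu2\|a-b\|_H^2+\mu\|a-b\|_H\|x-b\|_H\le4M\big(\|x-a\|_H^2+\|x-b\|_H^2\big).
\end{equation}
Let $U(x)=\inf_b\{\ell_b(x)+4M\|x-b\|_H^2\}$. Minimizing each quadratic over $x$ shows $U\ge-A$. Let $\Phi$ be the convex envelope of $U+4M\|\cdot\|_H^2$, and put $F=\Phi-4M\|\cdot\|_H^2$.

The functions $-A+4M\|x\|_H^2$ and $\ell_a(x)-4M\|x-a\|_H^2+4M\|x\|_H^2$ are convex. Both lie below $U+4M\|\cdot\|_H^2$, the second by \eqref{eq:whitney}. Therefore $F\ge-A$ and
\[
|F(x)-\ell_a(x)|\le4M\|x-a\|_H^2 ,
\]
which gives the value and the gradient of $F$ at $a$.

Finally, $U+4M\|\cdot\|_H^2$ is an infimum of quadratics with leading term $8M\|x\|_H^2$. So it satisfies $\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le16M\|h\|_H^2$. This inequality passes to $\Phi$: shift all points of a convex combination representing $x$ by $\pm h$. A convex function with this property has a Lipschitz gradient, with $0\preceq\nabla^2\Phi\preceq16MH$ almost everywhere. Thus $-8MH\preceq\nabla^2F\preceq8MH$ almost everywhere.
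\end{proof}

For the sample bounds we use $S(w)=\Psi(z,q,q)$, where $w=(z,q)$. For such $w$, the sets $\I_\tau$ are understood without the coordinates $p$. By Lemma~\ref{lem:chain}(ii), if $w$ is supported on $\I_{\tau-1}$, then $\nabla S(w)$ is supported on $\I_{\tau-1}\cup\{q_\tau\}$.

\begin{lemma}[The next coordinate]\label{lem:front}
There is a $C$-Lipschitz vector field $X$ with $\|X\|\le C$ and the following property. If $1\le\tau\le nk$ and $w$ is supported on $\I_{\tau-1}$, then $X(w)$ is supported on $\I_\tau$ and $\nabla S(w)-X(w)$ is supported on $\I_{\tau-1}$.
\end{lemma}

\begin{proof}
Let $w^{(\tau)}$ be the part of $w$ in $\I_\tau\setminus\I_{\tau-1}$, and $w^{(\ge\tau)}$ its part outside $\I_{\tau-1}$. Put $\mu_1=1$, $\mu_\tau=\min\{1,\|w^{(\tau-1)}\|\}$ for $\tau\ge2$, and $\theta_\tau=(1-\|w^{(\ge\tau)}\|)_+$.

For $\tau\ge2$, the derivative $\partial_{q_\tau}S$ vanishes at points supported on $\I_{\tau-2}$. By Lemma~\ref{lem:chain}(i), there is thus an absolute constant $C'$ with $|\partial_{q_\tau}S(w)|\le C'\mu_\tau$ for all $\tau\ge1$ and all $w$ supported on $\I_{\tau-1}$. For such $w$ we have $\theta_\tau=1$. Let the $q_\tau$ coordinate of $X(w)$ be $\partial_{q_\tau}S(w)$ clipped to $[-C'\mu_\tau\theta_\tau,C'\mu_\tau\theta_\tau]$, and let all other coordinates be zero. The support claims follow.

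The indices with $\theta_\tau>0$ form a final interval $\tau\ge\tau_0$, possibly empty. Hence
\[
\sum_{\tau:\,\theta_\tau>0}\mu_\tau^2\le1+\|w^{(\ge\tau_0)}\|^2\le2,
\]
which bounds $\|X\|$. Mark the quantities at a second point $\tilde w$ by tildes. If $\theta_\tau\ge\tilde\theta_\tau$, then
\[
|\mu_\tau\theta_\tau-\tilde\mu_\tau\tilde\theta_\tau|\le|\mu_\tau-\tilde\mu_\tau|+\mu_\tau\mathbf 1\{\theta_\tau>0\}\,\|w-\tilde w\|,
\]
and the symmetric bound holds otherwise. Summing squares shows that $(\mu_\tau\theta_\tau)_\tau$ is $C$-Lipschitz. Clipping is $1$-Lipschitz in the value and in the threshold, so $X$ is $C$-Lipschitz.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{th:lower}}
Steps 1 and 2 build unscaled problems for span methods. Step 3 scales them, and Step 4 treats Gaussian draws. Let $m$ be the smallest even integer with $m\ge\kappa^{1/4}$, and put $k=m^2$. Then $\sqrt\kappa\le k\le9\sqrt\kappa$. The integer $n\ge k$ is chosen in Step 3.

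\paragraph{Step 1: rounds.}
Subdivide each link $(p,q)$ into values $s_0=p,s_1,\dots,s_{m-1},s_m=q$. The new Euclidean coordinates are $s_i/\sqrt m$ for $0<i<m$. Let $\R^D$ be the resulting space, and regard $\Psi$ as a function on it. Define
\[
E=\sum_{\text{links}}\frac m2\sum_{i=1}^m(s_i-s_{i-1})^2=E_{\rm odd}+E_{\rm even},
\]
where the terms are split by the parity of $i$. Then $E(v)\le2k\|v\|^2$.

For each link, let $u$ be the vector that adds $1$ to every $s_i$, and let $u'$ add $1-i/m$ to $s_i$. Then $\|u\|^2\le3$ and $\|u'\|^2\le2$. Let $B_1g$ list the $z$ coordinates of $g$ and the products $\langle g,u\rangle$ over all links. Let $B_2g$ list the products $\langle g,u'\rangle$. After padding with zeros, Lemma~\ref{lem:embed} applies. Direct differentiation gives
\begin{equation}\label{eq:B}
B_1\nabla(\Psi+E)=\big((\partial_{z_j}\Psi)_j,(D^j_t\Psi)_{j,t}\big),\qquad B_2\nabla(\Psi+E)=\nabla_p\Psi+p-q .
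\end{equation}

Let $F$ be the extension of $\Psi$ from Lemma~\ref{lem:ext}. By Lemma~\ref{lem:chain}(i), $F$ is $CH$-smooth and $F\ge-Cnk$. Put $N_1=\lfloor N/2\rfloor$ and
\[
f_i(x)=F(x)+\begin{cases}\frac N{N_1}E_{\rm odd}(\iota^\top x),&i\le N_1,\\[2pt]\frac N{N-N_1}E_{\rm even}(\iota^\top x),&i>N_1.\end{cases}
\]
The oracle returns exact gradients. We have $f=F+E\circ\iota^\top$, so $f(0)-\inf f\le Cnk$ and $\nabla f(\iota v)=\iota\nabla(\Psi+E)(v)$.

\emph{Smoothness.} Let $E'$ be $E_{\rm odd}$ or $E_{\rm even}$. Then $\|\nabla E'\|^2\le8kE'$ and $B_1\nabla E'=0$. Since $E'(u')\le1/2$, Cauchy--Schwarz for the form $E'$ on each link gives $\|B_2\nabla E'\|^2\le2E'$. By Lemma~\ref{lem:embed}(ii), $\|\iota\nabla E'\|_{H^{-1}}^2\le10E'$. For $v=\iota^\top x$ it follows that
\[
2E'(v)=\langle\iota\nabla E'(v),x\rangle\le\sqrt{10E'(v)}\,\|x\|_H .
\]
So $0\le E'(\iota^\top x)\le\frac52\|x\|_H^2$. The weights in $f_i$ are at most $3$, so each $f_i$ is $CH$-smooth.

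\emph{Large gradient.} Let $v$ have $z_n=0$. If $\|p^j-q^j\|\le\sqrt k$ for all $j$, the first vector in \eqref{eq:B} has norm at least $c$ by Lemma~\ref{lem:chain}(iii). Otherwise the second has norm at least $\sqrt k-\sqrt{2k}/4\ge\sqrt k/2$. In both cases Lemma~\ref{lem:embed}(i) gives $\av{\nabla f(\iota v)}\ge c$.

\emph{Slow progress.} Let $h=\tau m+i$ with $0\le\tau<nk$ and $0\le i<m$. Let $V_h$ be spanned by the coordinates in $\I_\tau$, the interior coordinates of their links, and the coordinates of $s_0,\dots,s_i$ in main link $\tau+1$. These spaces increase with $h$, and $z_n=0$ on each of them.

By Lemma~\ref{lem:chain}(ii), $\nabla\Psi$ maps $V_h$ into itself. The same holds for the gradient of every term of $E$, except the term $(s_{i+1}-s_i)^2$ of link $\tau+1$. As $m$ is even, $\nabla E_{\rm even}$ preserves $V_h$ for even $h$, and $\nabla E_{\rm odd}$ preserves it for odd $h$. So each $\nabla f_i$ preserves $\iota V_h$ or $\iota V_{h+1}$, whenever $h+1<nkm$.

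If all shared vectors lie in $\iota V_h$ at the start of a round, then all queries and answers of that round lie in $\iota V_{h+1}$. We conclude that
\begin{equation}\label{eq:rounds}
R<nkm\quad\Longrightarrow\quad\av{\nabla f(\hat x)}\ge c\ \text{ surely.}
\end{equation}

\paragraph{Step 2: samples.}
Now let $\R^D$ be the space of pairs $(w,w')$, where $w'$ has the same dimension as $w$. Put
\[
G(w,w')=S(w),\qquad B_1(g,g')=(g-g',0),\qquad B_2=0 .
\]
Apply Lemma~\ref{lem:embed} with $d_0=D\sigma^2/\sgb^2$. Let every $f_i=f$ be the extension of $G$ from Lemma~\ref{lem:ext}. As before, $f$ is $CH$-smooth and has gap at most $Cnk$. By Lemmas~\ref{lem:chain}(iii) and \ref{lem:embed}(i), $\av{\nabla f(\iota(w,w'))}\ge c$ whenever $z_n=0$.

Let $\xi$ be Bernoulli with mean $\nu\in(0,1]$, and let $w(x)$ be the first component of $\iota^-x$. Use the unbiased oracle
\[
g(x;\xi)=\nabla f(x)+(\xi/\nu-1)\,\iota\big(X(w(x)),X(w(x))\big).
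\]
Its total variance is at most $C_1(1-\nu)/\nu$ for an absolute constant $C_1$. By Lemma~\ref{lem:embed}(iv), the noise lies on $D$ coordinates. Hence $\av{s(x)}\le\sqrt{D/d}\,\|s(x)\|\le(\sgb/\sigma)\|s(x)\|$. Lemma~\ref{lem:embed}(ii),(iii) and Lemma~\ref{lem:front} give
\[
\E\|g(x;\xi)-g(y;\xi)\|_{H^{-1}}^2\le C\Big(1+\frac1{\nu k^2}\Big)\|x-y\|_H^2 .
\]
So Assumption~\ref{a:mss} holds with the matrix $C\max\{1,1/(k\sqrt\nu)\}H$.

At $x=\iota(w,w')$, the answer is
\[
\iota\big(\nabla S(w)+(\xi/\nu-1)X(w),\ (\xi/\nu-1)X(w)\big).
\]
Suppose $w$ is supported on $\I_{\tau-1}$. By Lemma~\ref{lem:front}, the first component is supported on $\I_{\tau-1}$ if $\xi=0$, and on $\I_\tau$ if $\xi=1$. Thus the output of a span method has the form $\iota(w,w')$ with $z_n=0$, unless at least $nk$ calls have $\xi=1$. The expected number of such calls is at most $\nu K$. By Markov's inequality,
\begin{equation}\label{eq:calls}
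K\le\frac{nk}{2\nu}\quad\Longrightarrow\quad\av{\nabla f(\hat x)}\ge c\ \text{ with probability at least }1/2 .
\end{equation}

\paragraph{Step 3: scaling.}
Let $c_0$ be a constant valid in both \eqref{eq:rounds} and \eqref{eq:calls}. Put $\alpha=8\eps/c_0$ and $\nu=\min\{1,C_1\alpha^2/\sigma^2\}$. Set $\gamma=\max\{1,1/(k\sqrt\nu)\}$ for part (b), and $\gamma=1$ for parts (a) and (c).

For an absolute constant $C_0$, the unscaled problem has gap at most $C_0nk$. It satisfies the required smoothness conditions with a diagonal matrix whose largest entry is at most $C_0\gamma k$ and whose mean entry is at most $C_0\gamma/k$. Put
\[
\lambda=\frac{9C_0\gamma\alpha}{\sqrt{L\Lb}},\qquad n=\Big\lfloor\frac{\Delta}{C_0\alpha\lambda k}\Big\rfloor .
\]
Replace $f_i(x)$ by $\alpha\lambda f_i(x/\lambda)$ and $g_i(x;\xi)$ by $\alpha g_i(x/\lambda;\xi)$. The matrix is multiplied by $\alpha/\lambda$, so its largest entry is at most $L$ and its mean entry is at most $\Lb$. The gap is at most $\Delta$, and Assumption~\ref{a:noise} holds. The gradient bound in \eqref{eq:rounds} and \eqref{eq:calls} becomes $8\eps$, so the method fails in both cases.

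In part (b), $\gamma\le C\max\{1,\sigma/(\eps\sqrt\kappa)\}$. In all parts, the hypotheses of the theorem therefore make $\sqrt{L\Lb}\,\Delta/(\gamma\eps^2)$ at least a large constant times $\kappa$. This gives $n\ge k$ and
\[
nk\ge c\,\frac{\sqrt{L\Lb}\,\Delta}{\gamma\eps^2}.
\]
A successful span method needs $R\ge nkm\ge nk\,\kappa^{1/4}$ and $K\ge nk/(2\nu)\ge c\,nk\,\sigma^2/\eps^2$. This proves (a), (b) and (c) for span methods. The claim on the dimension follows from Lemma~\ref{lem:embed}.

\paragraph{Step 4: Gaussian draws.}
Take the problem from Step 3 built for $L/2,\Lb/2,\sigma/2,\sgb/2$, which changes only the constants. Its oracle is Lipschitz in $x$, uniformly over $i$ and $\xi$. Let $J:\R^d\to\R^{dr}$ repeat each coordinate $r$ times and divide by $\sqrt r$. On $\R^{dr}$ define
\[
\tilde f_i(x)=f_i(J^\top x),\qquad\tilde g_i(x;\xi,Z)=Jg_i(J^\top x;\xi)+\delta Z\varphi(x),\qquad\varphi(x)=\frac{(1,x)}{\sqrt{1+\|x\|^2}},
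\]
where the matrix $Z$ is drawn afresh in each call with independent $\mathcal N(0,1/(dr))$ entries.

The map $J$ preserves both $\|\cdot\|$ and $\av{\cdot}$. The new noise adds at most $\delta$ to each noise level, and $\varphi$ is $1$-Lipschitz. Repeat the entries of the smoothness matrix $r$ times and double them. Then the new problem satisfies the required assumptions for a small $\delta>0$ that does not depend on $r$.

In a call at $x$ and $x'$, the pair $(Z\varphi(x),Z\varphi(x'))$ equals $(\zeta,\ \zeta\cos\vartheta+\zeta'\sin\vartheta)$. Here $\zeta,\zeta'$ are independent $\mathcal N(0,I/(dr))$ vectors, independent of the past, and $\vartheta$ is the angle between $\varphi(x)$ and $\varphi(x')$. Definition~\ref{def:free} gives $\sin\vartheta\ge1/(\rho+\rho^3)$. Rescale the algorithm's own draws to the same law. In total there are at most $3\rho$ independent Gaussian vectors.

Fix $\omega>0$. With probability tending to one as $r\to\infty$, each of these vectors has $\|J^\top\zeta\|\le\omega$, and their projections onto $\ker J^\top$ have Gram matrix at least $I/4$. We work on this event.

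Write each query point, and the output, as $x_t=\sum_sa_{ts}\tilde g(x_s)+(\text{a combination of draws})$. Here $s$ ranges over the available answers, and we omit their clients and samples from the notation. Project this identity onto $\ker J^\top$. Since $\|x_t\|\le\rho$, every Gaussian vector has total coefficient at most $2\rho$ in absolute value. It follows that $|a_{ts}|\le4\rho(\rho+\rho^3)/\delta$ and
\[
\Big\|J^\top x_t-\sum_sa_{ts}\,g(J^\top x_s)\Big\|\le6\rho^2\omega .
\]
Define $\bar x_t=\sum_sa_{ts}\,g(\bar x_s)$ recursively, with the same clients and samples. The points $\bar x_t$ form a run of a span method on the original problem, with the same rounds and calls. Induction over the at most $2\rho+1$ points gives $\|J^\top x_t-\bar x_t\|\le A\omega$, where $A$ does not depend on $r$ or $\omega$.

If $R$ or $K$ is below the claimed bound, the output of this span method has $\av{\nabla f}\ge8\eps$ with probability at least $1/2$. Choose $\omega$ small and then $r$ large. Then $\av{\nabla\tilde f(\hat x)}=\av{\nabla f(J^\top\hat x)}\ge6\eps$ with probability at least $1/3$, so the algorithm fails. \qed

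\subsection{Proof of Theorem~\ref{th:upper}}
Let $\bar g(x,u)=\int_0^1\nabla f(x+su)\,ds$. Then $f(x+u)-f(x)=\langle\bar g(x,u),u\rangle$, and $\bar g$ is $(L/2)$-Lipschitz in $u$. For $\|u\|\le r$, the estimate $\mathrm{Est}(x,u)$ is unbiased for $\bar g(x,u)$. Its variance is at most
\[
\frac{\sigma^2+L^2r^2}{Nb}\le\omega^2,\qquad\text{where }\omega^2:=\frac{q\eps^2}{100}.
\]
Fix epoch $j$. Let $e_t$ and $e_t'$ be the errors of $g_t$ and $h_t$, and let $\|u\|\le r$. The optimality conditions of the two projections, and Young's inequality, give
\begin{align*}
\langle g_t,w_t-u\rangle&\le\tfrac L2\big(\|w_{t-1}-u\|^2-\|w_t-u\|^2-\|w_t-w_{t-1}\|^2\big),\\
\langle h_t,u_t-w_t\rangle&\le\tfrac L2\big(\|w_t-w_{t-1}\|^2-\|u_t-w_t\|^2-\|u_t-w_{t-1}\|^2\big),\\
\langle g_t-h_t,u_t-w_t\rangle&\le\tfrac1{2L}\|g_t-h_t\|^2+\tfrac L2\|u_t-w_t\|^2 .
\end{align*}
Moreover, $\|g_t-h_t\|^2\le\frac34L^2\|u_t-w_{t-1}\|^2+3\|e_t\|^2+3\|e_t'\|^2$. Adding these and summing over $t$ yields
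\[
\sum_{t=1}^q\langle g_t,u_t-u\rangle\le\frac{Lr^2}2+\frac3{2L}\sum_{t=1}^q\big(\|e_t\|^2+\|e_t'\|^2\big).
\]
This holds for all $u$ in the ball at once, so we may take $u$ of length $r$ opposite to $\sum_tg_t$. Let $y_{j+1}$ be the point at the end of the epoch. Since $\E\langle e_t,u_t\rangle=0$,
\[
r\,\E\Big\|\sum_tg_t\Big\|\le\E[f(y_j)-f(y_{j+1})]+\frac{Lr^2}2+\frac{3q\omega^2}L .
\]
The errors are martingale differences, so $\E\|\sum_te_t\|\le\sqrt q\,\omega$. The vector $\frac1q\sum_t(g_t-e_t)$ is an average of gradients at points within distance $qr$ of $y_j$. Use \eqref{eq:lip} and average over the epochs:
\[
\E\av{\nabla f(\hat x)}\le\frac\Delta{Jqr}+\frac{Lr}{2q}+\frac{3\omega^2}{Lr}+\frac\omega{\sqrt q}+\sqrt{L\Lb}\,qr\le\Big(\frac14+\frac1{16}+\frac6{25}+\frac1{10}+\frac18\Big)\eps<\eps .
\]
There are $R=2qJ=O(L\Delta/(q\eps^2))$ rounds. Each makes $Nb\le N+100\sigma^2/(q\eps^2)+2q$ calls. As $q\ge\kappa^{1/4}/2$, the stated bounds follow. \qed

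\subsection{Proof of Theorem~\ref{th:adaptive}}
Put $\theta=1-\sqrt\beta$, $u_t=m_t/\sqrt{v_t}$ and $e_t=m_t-\nabla f(x_t)$. Since $\|u_t\|_\infty\le1$, we have $\|x_{t+1}-x_t\|_H^2\le\Lb\eta^2$.

The error $e_t$ is the error at the last multiple of $q$ plus at most $q-1$ martingale differences. By Assumption~\ref{a:noise}, the first part has expected $\av\cdot$ norm at most $\sgb/\sqrt{NB}\le\eps'$. If $q>1$, Assumption~\ref{a:mss} bounds the second moment of each difference in $\|\cdot\|_{H^{-1}}$ by $\Lb\eta^2/(Nb)$. Therefore
\[
\E\av{e_t}\le\eps'+\Lb\eta\sqrt{q/(Nb)}\le2\eps' .
\]

In each coordinate, $\sqrt{v_t}\le\sqrt\beta\sqrt{v_{t-1}}+|m_t|$, so $\theta\sum_t\sqrt{v_t}\le\sum_t|m_t|$. Also $m_t^2/\sqrt{v_t}\ge2\theta|m_t|-\theta^2\sqrt{v_t}$. Summing over time and coordinates gives $\sum_t\langle m_t,u_t\rangle\ge\theta\sum_t\|m_t\|_1$. By $H$-smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac\eta{\sqrt d}\langle m_t,u_t\rangle+\eta\av{e_t}+\frac{\Lb\eta^2}2 .
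\]
Sum over $t$ and use $\av{\nabla f(x_t)}\le\av{m_t}+\av{e_t}$:
\[
\E\av{\nabla f(\hat x)}\le\frac1\theta\Big(\frac\Delta{\eta T}+2\eps'+\frac{\Lb\eta}2\Big)+2\eps'\le\frac{5.5\,\eps'}\theta<\eps .
\]
Each iteration takes one round. The number of calls is at most $\lceil T/q\rceil NB+TNb$, which gives both bounds. \qed

\end{document}
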